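\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Iinst}{I_{\rm inst}}
\newcommand{\Iavg}{I_{\rm avg}}
\newcommand{\Pmax}{P_{\rm max}}
\newcommand{\Rmax}{R_{\rm max}}
\newcommand{\lmin}{\lambda_{\rm min}}
\newcommand{\dmax}{d_{\rm max}}
\newcommand{\bW}{\overline{W}}
\newcommand{\bI}{\overline{I}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SU}[1]{{\rm SU}_{#1}}
\newcommand{\NODS}{\emph{NODS}}

\begin{document}
\title{An Approximation Scheme for Per-User Average Bit Delays in Time-Shared Cognitive Radio Uplinks at Every Stable Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cognitive radio uplink with $N$ heterogeneous secondary users is studied. Every user has its own average delay target, and the primary user is protected by an instantaneous and an average interference constraint. Fading and Bernoulli arrivals are independent across slots and users, users may share a slot by time division, and delay is averaged over bits. A scheduling and power control policy is given with the following guarantee. If any causal policy meets all the constraints, then the proposed one meets every delay target within a factor $1+\eps$, comes within the same factor of the minimum sum of delays, and satisfies both interference constraints exactly. This holds at every load below capacity and for arbitrary fading distributions, which are accessed only through samples. Counting a one-slot convex allocation as one operation, the work per slot is a fixed polynomial in $N$ and in the inverse of the smallest arrival rate, multiplied by $\exp(O(\eps^{-1}\log^2\Lambda))$. Here $\Lambda$ is the product of $1/\eps$, a delay scale, the inverse stability margin and the ratio of the two interference thresholds. The main step shows that averaging a policy over random deletions of slots increases its backlogs only slightly, uses no extra airtime or power, and makes it nearly a low-degree function of the past.
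\end{abstract}

\section{Introduction}
Secondary users (SUs) in a cognitive radio system transmit only as far as the primary user (PU) tolerates their interference. An SU that is close to the PU must use low power, and its queue grows unless the scheduler compensates. For real-time traffic the designer therefore wants to know which vectors of average delays can be delivered under the interference constraints, and how to deliver them. The answer is the solution of a constrained Markov decision problem whose state contains all $N$ queues.

Guarantees against all policies are known in special regimes. Serving the longest connected queue is delay optimal for symmetric on-off channels \cite{TE}, and max-weight scheduling has order-optimal network-average delay over on-off channels \cite{NeelyDelay}. The order of the power-delay tradeoff is known as the delay grows \cite{BG,NeelyEnergy}. For a fixed system in the heavy-traffic limit with complete resource pooling, max-weight scheduling minimizes the workload \cite{Stolyar}, and the recent policy of \cite{XSRG} minimizes the mean response time under further assumptions on the job sizes. These results do not give prescribed delays to individual heterogeneous users at a given load.

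General methods apply at a given load, but their cost is exponential. The algorithm of \cite{NS} enforces per-user delay constraints, and its work per slot is exponential in the number of delay-constrained users. Sparse sampling \cite{KMN} avoids the size of the state space but is exponential in the planning horizon, which here grows polynomially with the delays and with the inverse distance to capacity. Polynomial decision rules have been proposed for multistage optimization \cite{BIP}. To use them here, one needs to know which degree suffices.

The works closest to this one are \cite{ET} and \cite{LN}. Ewaisha and Tepedelenlio\u{g}lu \cite{ET} minimize the sum of the SUs' delays under per-user delay constraints and interference constraints, building on the frame-based method of Li and Neely \cite{LN}. Because of the curse of dimensionality, both works keep one priority list and one set of power parameters throughout a busy period, and both compare only with policies of that form. Such policies do not select users by their current fading and do not adapt the power to the current backlog. With an average interference constraint, the policy of \cite{ET} also needs time exponential in $N$, and its guarantee is for light traffic.

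In this paper the comparison is with all causal policies. We consider fading and arrivals that are independent across slots and users, we let SUs share a slot by time division, and we average the delay over bits. The contributions are: i) a policy that attains every achievable delay vector within a factor $1+\eps$, at every load below capacity, with no extra interference, no reduction of the load and no dropped traffic; ii) a bound on its work, counted in arithmetic operations and one-slot convex problems, that is a fixed polynomial in $N$ and in the inverse arrival rates, times a quasi-polynomial in the delay scale, the inverse stability margin and the ratio of the interference thresholds; iii) a slot deletion identity, which shows that interactions among logarithmically many slots suffice for near-optimal delay; iv) a bound on the required frame length in terms of the delay scale, the margin, the threshold ratio and $\eps$ alone. To our knowledge, no published algorithm gives the guarantee in i) in subexponential time.

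Several tools are borrowed. Averaging over random subsamples is the idea of bagging \cite{Breiman}. That noise damps high-degree components is standard in the analysis of functions on product spaces \cite{ODonnell,BOW}. Hiding a real observation among simulated ones is a device from mechanism design \cite{HKM}, and the stability of regularized minimizers is from learning theory \cite{BE}. Virtual queues are used as in \cite{LN,ET,NeelyBook}.

Section \ref{Model} describes the system and Section \ref{Problem} states the problem. Section \ref{Proposed} develops the policy and gives its performance and complexity. Section \ref{Conclusion} concludes, and the longer proofs are in the appendices.

We write $x^+=\max(x,0)$ and $[n]=\{1,\dots,n\}$. The symbol $|\cdot|$ denotes the $\ell_1$ norm of a vector or the size of a set. Logarithms are natural, and all constants in $O(\cdot)$ are absolute.

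\section{System Model}
\label{Model}
A base station (BS) serves $N$ SUs on one channel that is licensed to a PU.

\subsection{Channel and Interference Model}
In slot $t=1,2,\dots$, $\SU{i}$ has power gain $\gamma_i^{(t)}$ to the BS and $g_i^{(t)}$ to the PU. The pairs $(\gamma_i^{(t)},g_i^{(t)})$ are independent across SUs, and independent and identically distributed (i.i.d.) across slots. Their distributions are arbitrary and may differ between SUs. The power limit $\Pmax$ and the instantaneous interference threshold $\Iinst$ restrict the power to at most
\[
\hat P_i^{(t)}\triangleq\min\bigl(\Pmax,\Iinst/g_i^{(t)}\bigr),
\]
which we call the peak power. Packets have $L$ bits. A whole slot at power $P$ carries
\[
r_i^{(t)}(P)\triangleq\min\bigl(\Rmax,\,T_{\rm s}\log(1+P\gamma_i^{(t)})\bigr)/L
\]
packets, where $T_{\rm s}$ is a constant and $\Rmax\le L$. Thus $r_i^{(t)}$ is concave and at most $1$. We write $\hat r_i^{(t)}$ for the rate at peak power.

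\subsection{Transmission Process}
In slot $t$ the BS assigns time fractions $\tau_i\ge0$ with $\sum_i\tau_i\le1$, and powers $P_i\in[0,\hat P_i^{(t)}]$. Only one SU transmits at any instant. $\SU{i}$ delivers $a_i^{(t)}\le\tau_ir_i^{(t)}(P_i)$ packets, and the interference in the slot is
\[
I^{(t)}\triangleq\sum_i\tau_iP_ig_i^{(t)}\le\Iinst .
\]
We call $\sum_i\tau_i$ the \emph{share} used. The function $\tau_ir_i^{(t)}(P_i)$ is concave and homogeneous in $(\tau_i,\tau_iP_i)$. Hence an average of allocations for the same gains can be delivered with the average share and the average interference, and an allocation can be scaled down together with its share and interference.

\subsection{Queuing Model}
The arrivals $A_i^{(t)}\in\{0,1\}$ are independent of each other and of the gains, with means $\lambda_i>0$. Let $\lmin=\min_i\lambda_i$. The backlog of $\SU{i}$, measured in packets, is
\[
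B_i^{(1)}=A_i^{(1)},\qquad B_i^{(t+1)}=B_i^{(t)}-a_i^{(t)}+A_i^{(t+1)},
\]
where $0\le a_i^{(t)}\le B_i^{(t)}$. Let $\omega^{(t)}$ collect the arrivals and gains of slot $t$. A policy is \emph{causal} if its decision in slot $t$ depends only on $\omega^{(1)},\dots,\omega^{(t)}$ and on independent randomization. The average bit delay and the average interference are
\[
\bW_i\triangleq\limsup_{n\to\infty}\frac{1}{\lambda_in}\sum_{t=1}^n\E B_i^{(t)},\qquad
\bI\triangleq\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E I^{(t)} .
\]
The arrival slot is counted, so $\bW_i\ge1$.

This model differs from that of \cite{ET} in that slots can be shared and delay is counted per bit. Every policy of \cite{ET} is a causal policy here. Under first-come-first-served transmission $\SU{i}$ holds $\lceil B_i^{(t)}\rceil$ packets, so the average delay until the last bit of a packet lies between $\bW_i$ and $\bW_i+1/\lambda_i$.

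\section{Problem Statement}
\label{Problem}
Given targets $d_1,\dots,d_N$, with maximum $\dmax$, and a threshold $0<\Iavg\le\Iinst$, the problem is
\begin{equation}
\label{Prob}
\underset{\text{causal policies}}{\rm minimize}\ \ \sum_{i=1}^N\bW_i\qquad
\text{subject to}\quad \bW_i\le d_i\ \ \forall i,\qquad \bI\le\Iavg .
\end{equation}
The choice $\Iavg=\Iinst$ gives the problem with the instantaneous constraint alone. We assume that \eqref{Prob} is feasible and denote its infimum by $W^{\rm opt}$. At most one packet is delivered per slot, so $\sum_i\lambda_i\le1$ and $N\le1/\lmin$.

\begin{Def}
The system has \emph{margin} $(\delta,D)$, where $0<\delta\le1$ and $D\ge4\dmax$, if with packets of $(1+\delta)L$ bits some causal policy would have $\bI\le\Iavg$ and all average bit delays at most $D$.
\end{Def}

If \eqref{Prob} remains feasible for these longer packets, then $(\delta,4\dmax)$ is a margin. More generally, say that the \emph{load is at most} $\rho$ if some allocation rule that depends only on the current gains offers the mean rates $\lambda_i/\rho$ with mean interference at most $\Iavg$. We will use Kingman's bound \cite{Kingman}: if $Q\leftarrow(Q+\xi)^+$ starts from zero and the increments $\xi$ are i.i.d.\ with negative mean, then $\E Q\le{\rm Var}(\xi)/(2|\E\xi|)$ at all times.

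\begin{lma}
\label{Margin}
If the load is at most $\rho<1$, the system has margin $\delta=(1-\rho)/2$, $D=\max\bigl(4\dmax,\,4/(\delta\lmin)\bigr)$.
\end{lma}
\begin{proof}
Since $1/\rho\ge1+2\delta$, the rule can be scaled to offer the mean rates $(1+2\delta)\lambda_i$. With the longer packets, the increments of queue $i$ have mean $-\delta\lambda_i$ and second moment at most $(1+\delta)^2\lambda_i+(1+2\delta)\lambda_i\le6\lambda_i$. By Kingman's bound, the delay is at most $1+3/(\delta\lambda_i)\le D$.
\end{proof}

From now on we fix a margin $(\delta,D)$ and an accuracy $\eps\in(0,1]$, and we define
\[
\Lambda\triangleq\frac{D\,\Iinst}{\eps\,\delta\,\Iavg},\qquad
\eps_0\triangleq\frac\eps4,\qquad\kappa\triangleq1+\eps_0,\qquad
\sigma\triangleq\frac{\eps_0\delta}{6D},\qquad\nu\triangleq\frac{\sigma}{D^2}.
\]
Note that $\Lambda\ge4$ and $1/\nu\le24\Lambda^3$. The BS knows these parameters and the arrival rates, and it can draw independent samples of $\omega^{(t)}$.

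\section{Proposed Power Allocation and Scheduling Algorithm}
\label{Proposed}
The policy divides time into frames of $T$ slots. A share $1-\sigma$ of each slot serves the arrivals of the current frame, and the share $\sigma$ serves bits left over from earlier frames. We first show that this structure loses little. We then show that a nearly optimal rule within a frame has low degree and can be computed from samples. Finally we choose the weights that enforce the constraints.

\subsection{Spare Airtime and the Reserve Rule}
\begin{lma}
\label{Slack}
Let a feasible policy for \eqref{Prob} have delays $\bW_i^*$. There is a causal policy $\pi$ with share at most $1-3\sigma$ in every slot such that
\[
\bI^\pi\le(1-3\sigma)\Iavg,\qquad\bW_i^\pi\le\bW_i^*+\eps_0\le D .
\]
Moreover, $\E\hat r_i^{(t)}\ge2/D$ for every $i$.
\end{lma}
\begin{proof}
Scale the policy in the definition of the margin by $1/(1+\delta)\le1-\delta/2$. The result serves the original packets with delays at most $D$. Average it, with weight $\eps_0/D$, with the given policy. This gives $\pi$.

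No packet is delivered faster than when it is sent alone at peak power. So every policy with share at most $\theta$ satisfies
\begin{equation}
\label{Solo}
\bW_i\ge\sum_{n\ge0}\E\Bigl(1-\theta\sum_{u=1}^n\hat r_i^{(u)}\Bigr)^+ .
\end{equation}
For $\theta=1$, Jensen's inequality bounds the right side below by $1/(2\E\hat r_i^{(t)})$. Since $\bW_i^*\le D/4$, the last claim follows.
\end{proof}

Call slot $t$ \emph{good} for $\SU{i}$ if $\hat r_i^{(t)}\ge1/D$. By Lemma \ref{Slack} and $\hat r_i^{(t)}\le1$, this has probability at least $1/D$. The \emph{reserve rule} acts on a buffer of bits arranged in a priority order. In each slot it sends, in that order and at peak power, the bits of SUs for which the slot is good, until the share $\sigma$ is used up.

If a bit is not sent in a slot that is good for its SU, then at least $\sigma/D$ packets ahead of it are sent in that slot. Consequently, if the total amount ever ahead of a bit is at most $x$, then
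\begin{equation}
\label{Reserve}
\E[\text{number of slots until the bit is sent}]\le x/\nu+D .
\end{equation}
The rule causes interference at most $D\Iinst$ per packet sent.

\subsection{Frames and Plans}
A \emph{plan} is a causal rule for slots $1,\dots,T$ of an initially empty system, with share at most $1-\sigma$. We write $a_{ist}$ for the amount that it sends in slot $t$ of the packet that reached $\SU{i}$ in slot $s\le t$. This is zero if there is no such packet. The remainder of the packet after slot $t$, and the age-weighted backlog, are
\[
q_{is}^{(t)}\triangleq A_i^{(s)}-\sum_{u=s}^ta_{isu}\ge0,\qquad
H_i^{(t)}\triangleq\sum_{s\le t}(t-s+1)\,q_{is}^{(t)},
\]
with $H_i^{(0)}=0$. Nonnegative weights $(c_i,z_i,X)$ are \emph{normalized} if
\begin{equation}
\label{Norm}
\sum_i\lambda_i(c_i+z_i)+X\Iavg=1 .
\end{equation}
Then $X\Iinst\le\Lambda$. The cost of a frame is
\[
\Phi\triangleq\sum_{t=1}^T\Bigl(\sum_ic_iB_i^{(t)}+XI^{(t)}\Bigr)+\sum_iz_iH_i^{(T)} .
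\]
The last term controls the bits that are left for the reserve rule. A feasible policy may have heavy-tailed delays, so it cannot simply be cut into frames. The next lemma removes this obstacle.

\begin{lma}
\label{Tails}
There is an absolute constant $C_0\ge5$ with the following property. Let $0<\zeta<1$ and $T\ge(\Lambda/\zeta)^{C_0}$, and let $\pi$ be as in Lemma \ref{Slack}. For all normalized weights there is a plan such that, for every $t\le T$,
\[
\E\Bigl[\sum_ic_iB_i^{(t)}+XI^{(t)}\Bigr]\le\sum_i\lambda_ic_i\bW_i^\pi+X\bI^\pi+\zeta,
\qquad\E\sum_iz_iH_i^{(t)}\le\zeta T .
\]
\end{lma}
\begin{proof}
See Appendix \ref{AppTails}.
\end{proof}

We set $\zeta=\Lambda^{-C_1}$ and $T=\lceil(\Lambda/\zeta)^{C_0}\rceil$, where $C_1$ is a large absolute constant fixed in Appendix \ref{AppMain}. In particular $T\ge256\Lambda/\zeta$.

\subsection{Slot Deletion}
Let $\sS\subseteq[T]$ contain each slot independently with probability $1/\kappa$. Run a given plan on the shortened sequence $(\omega^{(t)})_{t\in\sS}$, as if the other slots had never occurred. Let $a^\sS_{ist}$ be the resulting service, indexed by the original slot numbers and equal to zero unless $s,t\in\sS$. Define
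\[
\tilde a_{ist}\triangleq\kappa\,\E_\sS\bigl[a^\sS_{ist}\bigr],
\]
where $\E_\sS$ averages over $\sS$ and over the randomization of the plan, with the arrivals and gains held fixed. Deleting a slot removes its arrivals and its transmission opportunity together. For this reason the factor $\kappa$ costs no airtime, however close the system is to capacity.

\begin{lma}
\label{Deletion}
The service $\tilde a$ is that of a plan. With $t'=1+|\sS\cap[t-1]|$ and $T'=|\sS|$, which are independent of the run of the original plan, it satisfies
\[
\E\tilde B_i^{(t)}\le\kappa\E B_i^{(t')},\qquad
\E\tilde I^{(t)}\le\E I^{(t')},\qquad
\E\tilde H_i^{(T)}\le4\kappa\E H_i^{(T')}+64\kappa\lambda_i .
\]
\end{lma}
\begin{proof}
Since $a^\sS_{ist}$ vanishes unless both $s$ and $t$ are kept,
\begin{equation}
\label{Identity}
\tilde a_{ist}=\E_\sS\bigl[a^\sS_{ist}\mid t\in\sS\bigr]=\E_\sS\bigl[a^\sS_{ist}\mid s\in\sS\bigr].
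\end{equation}
By the first form, the allocation of slot $t$ is an average of allocations that are feasible for $\omega^{(t)}$. It is therefore feasible, with the average interference. By the second form, no packet receives more than its size, and its remainder is $\kappa\E_\sS[\mathbf 1\{s\in\sS\}q_{is}^{\sS}]$, where $q^\sS_{is}$ is the remainder in the shortened run. Causality is inherited.

It follows that the backlog carried into slot $t$ is $\kappa$ times the average backlog carried in the shortened run. The latter does not depend on whether $t\in\sS$. For fixed $\sS$ the kept slots are i.i.d., which gives the first two inequalities.

For the third, let $n=T-s+1$, and let $n'=|\sS\cap\{s,\dots,T\}|$ be the corresponding age in the shortened run. Then $n\le4n'+n\mathbf 1\{n'<n/4\}$. Since $1/\kappa\ge1/2$, Hoeffding's inequality gives $\Pr[n'<n/4]\le e^{-n/8}$. For fixed $\sS$ the mean remainder is at most $\lambda_i$, and $\sum_{n\ge1}ne^{-n/8}\le64$.
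\end{proof}

A \emph{quota rule of degree $k$} is an array of real functions $p_{ist}$, $s\le t$, where $p_{ist}$ is a sum of terms that each depend on at most $k$ of $\omega^{(1)},\dots,\omega^{(t)}$. We take
\[
k\triangleq2+\bigl\lceil2\log(4T^3)/\log\kappa\bigr\rceil=O(\eps^{-1}\log\Lambda).
\]

\begin{lma}
\label{Degree}
There is a quota rule $p^*$ of degree $k$ with $\E|p^*_{ist}-\tilde a_{ist}|\le\lambda_i/(2T^3)$ and $\E(p^*_{ist})^2\le\lambda_i$.
\end{lma}
\begin{proof}
We use the Hoeffding decomposition \cite[Ch.~8]{ODonnell}. A square-integrable function of independent variables is an orthogonal sum of components indexed by sets $\sU$ of variables. The component for $\sU$ is linear in the function and depends only on the variables in $\sU$. It vanishes if the function does not depend on some variable in $\sU$.

Fix $(i,s,t)$, condition on $\omega^{(s)}$ and $\omega^{(t)}$, and decompose in the other slots up to $t$. The component $a^\sS_\sU$ vanishes unless $\sU\subseteq\sS$, an event of probability $\kappa^{-|\sU|}$. By the Cauchy--Schwarz inequality, in the conditional $L^2$ norm,
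\[
\|\tilde a_\sU\|^2\le\kappa^{2-|\sU|}\E_\sS\|a^\sS_\sU\|^2 .
\]
Let $p^*_{ist}$ be the sum of the components with $|\sU|\le k-2$. Since $0\le a^\sS_{ist}\le A_i^{(s)}$, orthogonality gives
\[
\|p^*_{ist}-\tilde a_{ist}\|\le\kappa^{1-(k-2)/2}A_i^{(s)}\le A_i^{(s)}/(2T^3),
\qquad\|p^*_{ist}\|^2\le\|\tilde a_{ist}\|^2\le A_i^{(s)} .
\]
Averaging over $\omega^{(s)}$ and $\omega^{(t)}$ completes the proof.
\end{proof}

The error in Lemma \ref{Degree} is proportional to $\lambda_i$. This keeps the degree independent of the number of SUs and of their arrival rates.

\subsection{Algorithm for One Frame}
Fix normalized weights. Call $\SU{i}$ \emph{urgent} if $c_i+z_i>2T^3$. By \eqref{Norm}, the urgent SUs have total arrival rate at most $1/(2T^3)$. In this subsection, sums over $(i,s)$ run over the packets that actually arrive at non-urgent SUs.

Sending one unit of packet $(i,s)$ in slot $t$ lowers the backlog terms of $\Phi$ by
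\[
b_{ist}\triangleq c_i(T-t)+z_i(T-s+1)\le b_i\triangleq T(c_i+z_i).
\]
Given real quotas $p_{ist}$, the \emph{one-slot problem} is
\begin{equation}
\label{OneSlot}
\varphi_t(p)\triangleq\min\Bigl\{XI^{(t)}-\sum_{(i,s):\,s\le t}b_{ist}\min(a_{is},p_{ist})\Bigr\}.
\end{equation}
The minimum is over allocations with share at most $1-\sigma$ and over amounts $a_{is}\ge0$ with $\sum_sa_{is}\le\tau_ir_i^{(t)}(P_i)$. This is a convex problem in $(a_{is},\tau_i,\tau_iP_i)$, with $O(NT)$ variables. For a sequence $\omega=(\omega^{(1)},\dots,\omega^{(T)})$, define the surrogate cost
\[
f(p,\omega)\triangleq\sum_{(i,s)}\Bigl[(c_i+z_i)(T-s+1)+b_i\Bigl(\sum_{t\ge s}p_{ist}^+-1\Bigr)^+\Bigr]+\sum_{t=1}^T\varphi_t(p).
\]

The variable $\omega^{(t)}$ has high dimension, so we replace its distribution by a sample. Let $M$ be the power of two in $[T^{24},2T^{24})$. A \emph{table} $\Omega$ has $T$ rows, each holding $M$ values of $\omega^{(t)}$. An index vector $j\in[M]^T$ selects one entry from each row, which gives a sequence $\Omega(j)$.

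Let $\mathcal P$ be the space of quota rules of degree $k$ in the indices $j_1,\dots,j_T$. Its norm is $\|p\|^2=\E_j\sum_{i,s,t}p_{ist}(j)^2$, with $j$ uniform and the sum over all $i$ and $s\le t$. This space does not depend on the table. Define
\[
\Psi_\Omega(p)\triangleq\E_jf\bigl(p(j),\Omega(j)\bigr)+\frac\mu2\|p\|^2,\qquad\mu\triangleq T^{-2}.
\]

\noindent{\bf Frame Procedure} (for given normalized weights):
\begin{enumerate}
\item Draw a table of independent samples, and independent uniform positions $J_1,\dots,J_T\in[M]$.
\item In slot $t$, overwrite entry $J_t$ of row $t$ with the observed $\omega^{(t)}$. Call the new table $\Omega^t$.
\item Starting from zero and using fresh randomness, run $36T^{24}(MT)^k$ stochastic subgradient steps on $\Psi_{\Omega^t}$ over $\mathcal P$. Step $m$ uses one uniform $j$ and has size $1/(\mu m)$. Call the result $\hat p^{\,t}$.
\item Use the quotas $p_{ist}=\hat p^{\,t}_{ist}(J_1,\dots,J_t)$ in \eqref{OneSlot}. Of packet $(i,s)$, send the least of $a_{is}$, $p_{ist}^+$ and its remainder.
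\item Override: when the first urgent packet arrives, with ties broken arbitrarily, serve only that packet for the rest of the frame, at peak power and with share $1-\sigma$.
\end{enumerate}

An \emph{operation} is an arithmetic step, the drawing of a sample, or the solution of a problem \eqref{OneSlot} together with a subgradient of $\varphi_t$.

\begin{lma}
\label{Frame}
Let $\tilde\Phi$ be the cost of any plan obtained by slot deletion. The frame procedure has $\E\Phi\le\E\tilde\Phi+3$. It uses $N\exp(O(\eps^{-1}\log^2\Lambda))$ operations per slot.
\end{lma}
\begin{proof}
See Appendix \ref{AppFrame}.
\end{proof}

\subsection{Satisfying the Delay and Interference Constraints}
For one frame, counting only that frame's own traffic, define
\[
w_i\triangleq\frac{\sum_tB_i^{(t)}}{\lambda_iT},\qquad
e_i\triangleq\frac{H_i^{(T)}}{\lambda_iT},\qquad
v\triangleq\frac{\sum_tI^{(t)}}{\Iavg T},
\]
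and the excess vector $\mathbf u\in\mathbb R^{2N+1}$ with entries
\[
u_0=v-(1-3\sigma)-19\zeta,\qquad u_i=w_i-\kappa(d_i+\eps_0)-19\zeta,\qquad u_{N+i}=e_i-19\zeta .
\]
Let $K=3N(T/\lmin)^2$, $V=K/\zeta$ and $m_0=\lceil3K^2/\zeta^3\rceil$. A vector $\mathbf Y\ge0$ of virtual queues determines the weights
\begin{equation}
\label{Weights}
c_i\propto(V+Y_i)/\lambda_i,\qquad z_i\propto Y_{N+i}/\lambda_i,\qquad X\propto Y_0/\Iavg,
\end{equation}
with the common factor fixed by \eqref{Norm}. We can now state the \emph{Near-Optimal Delay by Slot deletion} (\NODS) policy.

\noindent{\bf \NODS\ Policy} (executed for each frame, with fresh randomness):
\begin{enumerate}
\item The BS draws $l$ uniformly from $\{0,\dots,m_0-1\}$ and sets $\mathbf Y=0$.
\item It simulates $l$ frames on sampled data. Each runs the frame procedure with the weights \eqref{Weights} and ends with $\mathbf Y\leftarrow(\mathbf Y+\mathbf u)^+$.
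\item It runs the frame procedure on the real frame, with the weights given by the final $\mathbf Y$.
\item Bits that remain at the end of the frame enter a reserve buffer, which the reserve rule serves in every slot. Older frames have priority. Within a frame, later arrivals have priority.
\end{enumerate}
The assignment of service to particular packets is only bookkeeping. Each SU may transmit its bits in order of arrival without changing its backlog.

\begin{thm}
\label{Main}
Consider the model of Section \ref{Model}. Suppose that \eqref{Prob} is feasible and that the system has margin $(\delta,D)$, and let $0<\eps\le1$. The \NODS\ policy is causal, obeys the power and instantaneous interference constraints, and satisfies
\[
\bI\le\Iavg,\qquad\bW_i\le(1+\eps)d_i\quad\forall i,\qquad\sum_{i=1}^N\bW_i\le(1+\eps)W^{\rm opt}.
\]
Averaged over a frame, it uses $\lmin^{-O(1)}\exp\bigl(O(\eps^{-1}\log^2\Lambda)\bigr)$ operations per slot.
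\end{thm}
\begin{proof}
See Appendix \ref{AppMain}.
\end{proof}

Taking $d$ to be the delay vector of an arbitrary causal policy with $\bI\le\Iavg$ shows that Theorem \ref{Main} covers the whole region of achievable delays. If \eqref{Prob} stays feasible when packets are lengthened by a factor $1+\delta$, we may take $D=4\dmax$. For fixed $\eps$, $\delta$, $\dmax$ and thresholds, and arrival rates that are at least inverse-polynomial in $N$, the work is then polynomial in $N$, with an exponent that does not depend on $\eps$. For all other stable systems, Lemma \ref{Margin} gives the following.

\begin{cor}
If \eqref{Prob} is feasible and the load is at most $\rho<1$, the guarantees of Theorem \ref{Main} are attained with
\[
\exp\Bigl(O\Bigl(\frac1\eps\log^2\frac{2\,\dmax\,\Iinst}{\eps\,\lmin(1-\rho)\,\Iavg}\Bigr)\Bigr)
\]
operations per slot.
\end{cor}

For example, when the quantities inside the logarithm are polynomial in $N$ and $1/(1-\rho)$, the work for fixed $\eps$ is quasi-polynomial in both. An SU whose target spans at least $1/\eps$ mean interarrival times also has average last-bit packet delay at most $(1+2\eps)d_i$.

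\section{Conclusion}
\label{Conclusion}
We have shown that the joint scheduling and power control problem can be solved within a factor $1+\eps$ of the best causal policy, for every SU at once and with the interference constraints kept exactly. The result assumes independent fading and arrivals, time-shared slots and delay averaged over bits. It holds at every load below capacity, and for fixed $\eps$ the work is at most quasi-polynomial in the system parameters. The reason is identity \eqref{Identity}, which trades a small amount of delay for low degree without using any capacity.

The constants are far too large for direct implementation. We have not obtained the guarantee when each slot must go to a single SU, for the last-bit delay of SUs with rare packets, or for fading with memory. It also remains open whether the dependence on $\Lambda$ can be made polynomial.

\appendices
\section{Proof of Lemma \ref{Tails}}
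\label{AppTails}
\begin{proof}
Let $\eta=\zeta\Lambda^{-C}$, where the absolute constant $C$ is so large that
\begin{equation}
\label{Eta}
2D\eta\le\nu/2,\qquad\eta D+4D^2\eta\Lambda+\bar\Delta\le\zeta/2,\qquad\text{where }\bar\Delta\triangleq40D^2\eta/\nu .
\end{equation}
Call $\SU{i}$ \emph{exceptional} if $c_i+z_i>1/\eta$, and \emph{ordinary} otherwise. The exceptional SUs have total arrival rate at most $\eta$. We construct a policy on a long horizon $n$. The numbers $K_1,K_2,K_3\ge1$ below do not depend on $n$ and are bounded by fixed powers of $\Lambda/\eta$.

We will twice take a \emph{random window} of length $h$ of a policy on $n$ slots. This rule draws $u$ uniformly from $\{0,\dots,n-h\}$, runs the policy on $u$ simulated slots followed by the real ones, and transmits only the real bits. In any slot of the window, the mean backlog is at most the original mean backlog summed over all $n$ slots and divided by $n-h+1$. The same holds for the interference, and for the backlog weighted by age capped at $h$.

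\emph{Step 1: the ordinary SUs.} Consider the ordinary SUs alone, with share at most $1-2\sigma$ and slot cost $\sum_i(c_i+\eta)B_i^{(t)}+XI^{(t)}$. The backlog weights lie in $[\eta,2/\eta]$. Let $F_t(Q)$ be the least expected cost of slots $t,\dots,n$ when the backlog vector $Q$ is carried into slot $t$, with $F_t=0$ for $t>n$. The allocation sets are compact and convex, so backward induction gives an optimal policy and shows that $F_t$ is convex and nondecreasing. Also $F_{t+1}(0)\le F_t(0)$. Using $\pi$, with the other SUs simulated, gives
\begin{equation}
\label{F1}
F_1(0)\le n\Bigl(\sum_{i\ \rm ordinary}\lambda_ic_i\bW_i^\pi+X\bI^\pi+\eta D\Bigr)+o(n).
\end{equation}

Put $U_t(Q)=F_t(Q)-F_t(0)$. The optimal policy from $(t,Q)$, restricted to the new arrivals, is a policy for an empty start. Hence, under the optimal policy,
\begin{equation}
\label{Old}
\eta\,\E[\text{backlog due to the bits of $Q$, summed over slots }t,\dots,n]\le U_t(Q).
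\end{equation}
Since at most one packet leaves per slot, this implies
\begin{equation}
\label{Lower}
U_t(Q)\ge\eta\sum_{j=0}^{n-t}(|Q|-j)^+ .
\end{equation}

\emph{Step 2: a quadratic upper bound.} Let $x_0=10^4D/\nu$. We claim that
\begin{equation}
\label{Upper}
U_t(Q)\le K_1(|Q|+x_0)^2 .
\end{equation}
Let $\Theta$ be the supremum of $U_t(Q)/(|Q|+x_0)^2$ over $t$ and $Q$. It is finite, because $U_t(Q)\le2n|Q|/\eta$. Convexity and $U_t(0)=0$ give $U_t(Q)\le4\Theta x_0|Q|$ for $|Q|\le x_0$. Thus, for all $Q$,
\begin{equation}
\label{Theta}
U_t(Q)\le4\Theta\bigl(x_0|Q|+|Q|^2\bigr).
\end{equation}

Fix $Q$, and put $x=|Q|+x_0$ and $h=\lceil64x/\nu\rceil$. For $h$ slots, serve the bits of $Q$ by the reserve rule and the new arrivals by a random window of a long run of $\pi$. The total share is at most $1-2\sigma$, and the mean new backlog is at most $2D$ in each slot. The expected cost of these slots is at most $h(4x/\eta+\Lambda)\le K_1x^2/2$, for a suitable $K_1$.

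Let $y$ and $y'$ be the old and new amounts that remain afterwards. By \eqref{Reserve} and Markov's inequality, $\E y\le x/64$, so $\E y^2\le x^2/64$. The number $A'$ of arrivals in $h$ slots has mean and variance at most $h$, and $y'\le\min(y',h)+(A'-h)^+$. So $\E y'^2\le2h(2D+1)$. By \eqref{Theta}, the mean of $U_{t+h}$ at the resulting state is at most
\[
\Theta\bigl(3x^2/16+8Dx_0+16h(2D+1)\bigr)\le\Theta x^2/2 .
\]
If the horizon ends first, this term is absent. Since $F_{t+h}(0)\le F_t(0)$, we obtain $\Theta\le K_1/2+\Theta/2$, which proves \eqref{Upper}.

\emph{Step 3: the mean of $U_t$.} For a vector $\xi\ge0$, apply convexity along the direction $\xi$ up to the distance $|Q|+x_0+|\xi|$. With \eqref{Upper} this gives
\[
0\le U_t(Q+\xi)-U_t(Q)\le4K_1|\xi|\,(|Q|+x_0+|\xi|).
\]
Let $Q'$ be the state that follows $Q$ under the optimal policy. Both $Q$ and $Q'$ lie below $Q+A^{(t)}$, at distances at most $|A^{(t)}|$ and $1$, and $|A^{(t)}|$ has an absolutely bounded fourth moment. So the conditional variance of $U_{t+1}(Q')$ is $O(K_1^2(|Q|+x_0)^2)$.

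By Bellman's equation, its conditional mean is at most $U_t(Q)-\eta|Q|+F_t(0)-F_{t+1}(0)$. Idling for one slot shows that $F_t(0)-F_{t+1}(0)\le2/\eta+K_1\E(|A^{(t)}|+x_0)^2$. Adding the squared mean and the variance gives
\begin{equation}
\label{Drift}
\E\bigl[U_{t+1}(Q')^2\mid Q\bigr]-U_t(Q)^2\le-2U_t(Q)\bigl(\eta|Q|-K_2\bigr)+K_2\bigl(|Q|^2+1\bigr).
\end{equation}

Let $n_0=\lceil8K_2/\eta^2\rceil$ and $t\le n-n_0$. If $|Q|\ge2n_0$, then \eqref{Lower} gives $U_t(Q)\ge\eta n_0|Q|/2$. The right side of \eqref{Drift} is then at most
\[
-\eta U_t(Q)|Q|+2K_2|Q|^2\le-\eta U_t(Q)|Q|/2\le-U_t(Q).
\]
If $|Q|<2n_0$, it is at most $K_3-U_t(Q)$, by \eqref{Upper}. Summing from the empty state along the optimal trajectory $Q^{(t)}$ yields
\[
\sum_{t\le n-n_0}\E U_t(Q^{(t)})\le nK_3 .
\]
A bit that arrived in slot $s$ and remains after slot $t$ belongs to $Q^{(s+1)},\dots,Q^{(t+1)}$, which are $t-s+1$ states. Summing \eqref{Old} therefore gives, with $n_1=n-n_0-1$,
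\begin{equation}
\label{Age}
\sum_{t\le n_1}\ \sum_{i\ \rm ordinary}\E H_i^{(t)}\le nK_3/\eta .
\end{equation}

\emph{Step 4: the exceptional SUs.} Serve the exceptional packets one at a time in order of arrival, at peak power and with share $1-2\sigma$, each starting in a fresh slot. Call the slots used in this way \emph{busy}. The policy of Step 1 keeps running as if undisturbed. In a busy slot, the bits that it schedules are moved to a repair buffer instead of being sent. The reserve rule serves this buffer, most recently moved bits first. The total share is at most $1-\sigma$.

The service times $S$ of exceptional packets are independent given the arrivals. By Wald's identity and Lemma \ref{Slack}, the mean remaining service time is at most $2D$ from any remainder. Hence $\E S\le2D$ and $\E S^2\le2\sum_{j\ge0}\E(S-j)^+\le8D^2$.

We may regard service times as drawn on arrival. Let $G_t$ be the service time that arrives in slot $t$, and let $Z_t=(Z_{t-1}-1)^++G_t$ be the workload. Then $\E G_t\le2D\eta$ and ${\rm Var}(G_t)\le8D^2\eta$, so Kingman's bound gives $\E Z_t\le10D^2\eta$. This also bounds the mean wait of an exceptional packet. Once its service starts, its mean bit delay is at most $\bW_i^\pi$, by \eqref{Solo}.

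Consider an ordinary bit that is scheduled in slot $t$, and let $\Delta$ be its time in the repair buffer. If $Z_t=0$, then $\Delta=0$. Otherwise let $\Delta'=\min(\Delta,h)$ for any integer $h$. Each busy slot moves at most one packet. So the amount ever ahead of the bit up to slot $t+\Delta'$ is at most $Z_t+\sum_{u=t+1}^{t+\Delta'}G_u$. Each of its good slots in this period, except possibly the last, removes $\sigma/D$ of that amount. Conditionally on the past, Wald's identity gives
\[
\nu\E\Delta'-\sigma/D\le Z_t+2D\eta\E\Delta' .
\]
By \eqref{Eta}, letting $h\to\infty$, the conditional mean of $\Delta$ is at most $4Z_t/\nu$. The SUs are independent, so $Z_t$ is independent of the ordinary schedule. Thus the mean added delay per bit is at most $\bar\Delta$ for every SU. The mean added interference is at most $2D\eta(1+D)\Iinst\le4D^2\eta\Iinst$ per slot.

\emph{Step 5: the plan.} By \eqref{Norm}, \eqref{Eta} and \eqref{F1}, the combined policy satisfies
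\[
\sum_{t\le n_1}\E\Bigl[\sum_ic_iB_i^{(t)}+XI^{(t)}\Bigr]\le n\Bigl(\sum_i\lambda_ic_i\bW_i^\pi+X\bI^\pi+\zeta/2\Bigr)+o(n).
\]
Now cap the ages in $H_i^{(t)}$ at $T$. Each slot of repair adds at most $T$ per unit of traffic to $\sum_tH_i^{(t)}$. An exceptional packet contributes at most $S^2$ plus $T$ times its wait. With \eqref{Age}, the capped quantities satisfy
\[
\sum_{t\le n_1}\E\sum_iz_iH_i^{(t)}\le n\bigl(K_3/\eta^2+8D^2+\zeta T/2\bigr).
\]
For large $C_0$ the right side is at most $3n\zeta T/4$. For large $n$, a random window of length $T$ within the first $n_1$ slots is the required plan.
\end{proof}

\section{Proof of Lemma \ref{Frame}}
\label{AppFrame}
\begin{proof}
We ignore the override until the last step. Let $\Phi'$ denote the frame cost without the backlog terms of the urgent SUs.

\emph{Step 1: the surrogate.} The function $f$ is convex in $p$, because \eqref{OneSlot} minimizes a jointly convex function. It is $2b_i$-Lipschitz in $p_{ist}$ for a non-urgent packet that arrives, and it does not depend on the other coordinates. By \eqref{Norm}, $\sum_i\lambda_ib_i\le T$. So its Euclidean Lipschitz constant is at most a number $\Gamma(\omega)$ with
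\[
\E\Gamma(\omega)^2\le4T^2\sum_{i\ \text{non-urgent}}\lambda_ib_i^2\le8T^7\le\bar\Gamma^2,\qquad\bar\Gamma\triangleq3T^4 .
\]

For any quotas $p$, Step 4 of the procedure produces $\Phi'\le f(p,\omega)$. Indeed, $\min(a_{is},p^+_{ist})\ge\min(a_{is},p_{ist})$. Limiting the service to the remainder withholds at most $(\sum_tp_{ist}^+-1)^+$ from a packet in total, at a cost of at most $b_i$ per unit, and it does not increase the interference.

Conversely, choosing $a_{is}=\tilde a_{ist}$ in \eqref{OneSlot} shows that $f(\tilde a,\omega)\le\tilde\Phi'$. Lemma \ref{Degree} then gives
\[
\E f(p^*(\omega),\omega)\le\E\tilde\Phi'+T^2\sum_i2b_i\frac{\lambda_i}{2T^3}\le\E\tilde\Phi'+1 .
\]

\emph{Step 2: the final table.} Let $p^t$ be the minimizer of $\Psi_{\Omega^t}$ over $\mathcal P$. The table $\Omega^T$ has i.i.d.\ entries and is independent of $J$, and $\Omega^T(J)$ is the real sequence $\omega$. The function $j\mapsto p^*(\Omega^T(j))$ belongs to $\mathcal P$, and its mean squared norm is at most $T^2$. Therefore
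\begin{equation}
\label{Final}
\E f(p^T(J),\omega)\le\E\Psi_{\Omega^T}(p^T)\le\E f(p^*(\omega),\omega)+\tfrac12\le\E\tilde\Phi'+\tfrac32 .
\end{equation}

\emph{Step 3: stability.} The sequences $\Omega^t(j)$ and $\Omega^T(j)$ agree unless $j_u=J_u$ for some $u>t$. This occurs for a fraction at most $T/M$ of all $j$. Given $J$ and $j$, each of the two sequences has the law of $\omega$. By the Cauchy--Schwarz inequality, $\Psi_{\Omega^t}-\Psi_{\Omega^T}$ has a Lipschitz constant on $\mathcal P$ whose mean square is at most $4\bar\Gamma^2T/M$. Strong convexity gives
\[
\mu\|p^t-p^T\|^2\le(\Psi_{\Omega^t}-\Psi_{\Omega^T})(p^T)-(\Psi_{\Omega^t}-\Psi_{\Omega^T})(p^t),
\]
and hence
\begin{equation}
\label{Stable}
\bigl(\E\|p^t-p^T\|^2\bigr)^{1/2}\le2\bar\Gamma T^2\sqrt{T/M}.
\end{equation}

\emph{Step 4: the optimization error.} Identify $[M]$ with a Boolean cube. For each $(i,s,t)$, the $\pm1$-valued Walsh characters that involve at most $k$ of the first $t$ indices form an orthonormal basis. There are at most $(MT)^k$ of them. A stochastic subgradient of the first term of $\Psi_\Omega$ therefore has mean squared norm at most $\Gamma_\Omega^2\triangleq(MT)^k\E_j\Gamma(\Omega(j))^2$.

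With our step sizes, $-\mu$ times an iterate is the average of the previous such subgradients. So the full stochastic subgradient has mean squared norm at most $4\Gamma_\Omega^2$. As in \cite{NJLS}, the mean squared distance $y_m$ to the minimizer after $m$ steps satisfies
\[
y_m\le(1-2/m)\,y_{m-1}+4\Gamma_\Omega^2/(\mu m)^2,
\]
and induction gives $y_m\le4\Gamma_\Omega^2/(\mu^2m)$. For the prescribed number of steps, averaging over the table yields
\begin{equation}
\label{SGD}
\E\|\hat p^{\,t}-p^t\|^2\le T^{-12}.
\end{equation}
One step solves $T$ one-slot problems and updates at most $NT^2(MT)^k$ coefficients. Since $(MT)^k=\exp(O(\eps^{-1}\log^2\Lambda))$, the operation count follows.

\emph{Step 5: the quotas that are used.} Given $J_1,\dots,J_t$, the first $t$ rows of $\Omega^t$ and $\Omega^T$ coincide, have i.i.d.\ entries, and are independent of the later rows. So the pair $(\hat p^{\,t},p^T)$ is independent of $(J_1,\dots,J_t)$. The quotas of slot $t$ depend on no other index. Their mean squared distance from the slot-$t$ entries of $p^T(J)$ is thus at most $\E\|\hat p^{\,t}-p^T\|^2$.

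By \eqref{Stable}, \eqref{SGD} and the Cauchy--Schwarz inequality, using them in place of $p^T(J)$ raises $\E f$ by at most
\[
\bar\Gamma\sqrt T\bigl(T^{-6}+2\bar\Gamma T^2\sqrt{T/M}\bigr)\le3T^{-3/2}+18/T\le\tfrac12 .
\]
With Step 1 and \eqref{Final}, the procedure without the override has $\E\Phi'\le\E\tilde\Phi'+2$.

\emph{Step 6: the override.} An urgent packet that is the only urgent one in its frame is sent as fast as any plan can send it. Given that a particular packet arrives, the probability that some other packet of the frame is urgent is at most $1/(2T^2)$. In that event the packet costs at most $b_i$, and $T\sum_i\lambda_ib_i\le T^2$. The override occurs with probability at most $1/(2T^2)$, and its interference costs at most $TX\Iinst\le T^2$. These losses have total mean at most $1$, so $\E\Phi\le\E\tilde\Phi+3$.
\end{proof}

\section{Proof of Theorem \ref{Main}}
\label{AppMain}
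\begin{proof}
Fix any feasible policy, with delays $\bW_i^*\le d_i$, and take $\pi$ from Lemma \ref{Slack}.

\emph{Step 1: one frame.} Given normalized weights $(c_i,z_i,X)$, apply Lemma \ref{Tails} to $(\kappa c_i,z_i,X)$ divided by their normalizing constant, which lies in $[1,2]$. Then delete slots. By Lemmas \ref{Deletion} and \ref{Frame}, the frame procedure satisfies
\begin{align*}
\frac{\E\Phi}{T}&\le\kappa\sum_i\lambda_ic_i\bW_i^\pi+X\bI^\pi+2\zeta+16\zeta+\frac{131}{T}\\
&\le\kappa\sum_i\lambda_ic_i(\bW_i^*+\eps_0)+X(1-3\sigma)\Iavg+19\zeta .
\end{align*}
Multiply the term $19\zeta$ by the left side of \eqref{Norm}, substitute \eqref{Weights}, and use $\bW_i^*\le d_i$. This gives
\[
\E\Bigl[V\sum_iw_i+\mathbf Y\cdot\mathbf u\Bigm|\mathbf Y\Bigr]\le Vw^*,\qquad
w^*\triangleq\sum_i\bigl(\kappa(\bW_i^*+\eps_0)+19\zeta\bigr).
\]

\emph{Step 2: the virtual queues.} Every entry of $\mathbf u$ has magnitude at most $T/\lmin$. So $\|\mathbf u\|_2^2\le K$, and also $w^*\le K$. Index successive simulated frames by $l=0,1,\dots$. Squaring the update of $\mathbf Y$ and summing gives
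\[
\tfrac12\E\|\mathbf Y(m_0)\|_2^2+V\sum_{l<m_0}\E\sum_iw_i(l)\le m_0\bigl(Vw^*+K/2\bigr).
\]
Moreover $\sum_{l<m_0}\mathbf u(l)\le\mathbf Y(m_0)$ entrywise. Each entry of the average of $\E\mathbf u(l)$ is therefore at most $\sqrt{(2VK+K)/m_0}\le\zeta$. A real frame has the law of the simulated frame with a uniform index $l<m_0$. Hence the real frames are i.i.d.\ and satisfy
\begin{equation}
\label{Means}
\E w_i\le\kappa(d_i+\eps_0)+\zeta_1,\qquad
\E\sum_iw_i\le w^*+\zeta,\qquad
\E e_i\le\zeta_1,\qquad
\E v\le1-3\sigma+\zeta_1,
\end{equation}
where $\zeta_1=20\zeta$.

\emph{Step 3: the reserve buffer.} Let $x_n\in[0,1]$ be the mean of $q_{is}^{(T)}/\lambda_i$ for $s=T-n+1$. Then $\frac12(\sum_nx_n)^2\le\sum_nnx_n\le\zeta_1T$. So the mean amount that $\SU{i}$ hands to the reserve in one frame is at most $\lambda_ih$, where
\[
h\triangleq\sqrt{2\zeta_1T}\le2\zeta_1T .
\]

Let $R_l$ be the content of the reserve at the start of real frame $l$. It is independent of what that frame hands over. The amount ever ahead of a leftover bit of packet $(i,s)$ is at most $R_l+\sum_{u=s}^T|A^{(u)}|$. Put $h_0=2\log T+2$. Since $\E[e^{|A^{(u)}|}\mid A_i^{(s)}=1]\le e^e$ and $x^+\le e^{x-1}$, we have $\E[A_i^{(s)}(|A^{(u)}|-h_0)^+]\le\lambda_i/T^2$. Consequently
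\[
\E\sum_sq_{is}^{(T)}\sum_{u=s}^T|A^{(u)}|\le h_0\E H_i^{(T)}+\lambda_i\le\lambda_i(h_0\zeta_1T+1).
\]
By \eqref{Reserve}, the bits that $\SU{i}$ hands over in frame $l$ contribute an expected backlog, summed over all later slots, of at most
\begin{equation}
\label{ResCost}
\lambda_i\bigl(h\E R_l/\nu+T\beta\bigr),\qquad
\beta\triangleq\frac{hD}{T}+\frac{h_0\zeta_1T+1}{\nu T}\le\frac{(h_0+3)\zeta_1}{\nu}.
\end{equation}

Let $\bar R$ be the average of $\E R_l$ over any initial sequence of frames. Apart from what frame $l$ hands over, the content $R_{l+1}$ was in the reserve during all $T$ slots of frame $l$. Summing \eqref{ResCost} over SUs and frames, and using $R_1=0$, gives
\[
\bar R\le h+\frac{h}{\nu T}\bar R+\beta .
\]
For large $C_1$ we have $h/(\nu T)\le2\zeta_1/\nu\le1/2$, so $\bar R\le2h+2\beta$. By \eqref{ResCost}, the reserve adds to every $\bW_i$ at most
\[
\frac{h\bar R}{\nu T}+\beta\le\frac{4\zeta_1}{\nu}+2\beta\le\frac{(2h_0+10)\zeta_1}{\nu}.
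\]
It adds at most $D\Iinst h/T\le2\zeta_1D\Iinst$ to $\bI$.

\emph{Step 4: the constants.} We have $\zeta_1=20\Lambda^{-C_1}$, $h_0=O(C_1\log\Lambda)$ and $1/\nu\le24\Lambda^3$. So a large absolute constant $C_1$ ensures
\[
(2h_0+11)\zeta_1/\nu\le\eps/4,\qquad\zeta_1\bigl(1+2D\Iinst/\Iavg\bigr)\le3\sigma .
\]
The second inequality and \eqref{Means} give $\bI\le\Iavg$. The first gives
\[
\bW_i\le\kappa(d_i+\eps_0)+\eps/4,\qquad
\sum_i\bW_i\le\sum_i\bigl(\kappa(\bW_i^*+\eps_0)+\eps/4\bigr).
\]
For $x\ge1$ we have $\kappa(x+\eps_0)+\eps/4\le(1+\eps)x$, and $d_i\ge\bW_i^*\ge1$. The \NODS\ policy does not depend on the feasible policy that we fixed, so we may take the infimum over that policy. This proves both delay bounds.

The frame procedure and the reserve rule together use a share of at most $1$, and they never exceed the peak power. Each real frame requires at most $m_0=(\Lambda/\lmin)^{O(1)}$ runs of the frame procedure. The reserve rule is run on a priority list of leftover packets, at negligible additional cost. Lemma \ref{Frame} and $N\le1/\lmin$ now give the operation count.
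\end{proof}

\end{document}
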